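# A $(1+o(1))\ln r$ Approximation for Leader Selection in Undirected Networks with $r$ Switching Topologies

Claude

*Autonomous unpublished manuscript*

***Abstract*— A leader-follower system with noisy links that switches among several topologies needs one leader set that keeps the error small in all of them. We study the problem of finding the cheapest such set when the topologies are $r$ given connected undirected graphs. Guarantees based on supermodularity deteriorate with the number of agents and the spread of the link variances. We give a randomized polynomial-time algorithm that always meets the error bounds and, with high probability, has cost within a factor $(1+\epsilon)\ln r+O(\epsilon^{-12})$ of the optimum. This factor does not depend on the number of agents, the variances, or the leader costs. It holds for both worst-case and average error. The leading term is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, whereas greedy selection can lose a factor linear in $r$.**

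## I. Introduction

In vehicle formations and sensor networks, a few leader agents know their states, and the other agents infer theirs from noisy relative measurements. The error variance of a follower equals its effective resistance to the leader set [2]. Leaders need additional hardware, so they are often fixed at deployment and must serve every topology that the network later uses. The designer then wants the cheapest leader set that meets a given error bound.

In [1], Clark and Poovendran proved that the total error is supermodular in the leader set. They posed the problem of minimizing the number of leaders under an error bound, for static and for switching topologies, and treated both by greedy submodular cover [3]. The resulting approximation ratio is logarithmic in a numerical range of the error function. For a single topology with $n$ agents, it was made explicit in [4] as $1+\ln((n-1)^2\nu_{\max}/\nu_{\min})$, where $\nu_{\max}$ and $\nu_{\min}$ are the extreme link variances. In [5], in the context of a fixed number of leaders, it was asked whether the error has structure beyond supermodularity that allows better guarantees.

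Later work on a single topology includes convex relaxations [6] and fast greedy algorithms [7]. In [8], column subset selection is used to obtain guarantees in which both the number of selected nodes and the error are relaxed.

Covering several constraints at once has also been studied in general. The algorithm in [9] inherits the logarithm of [3]. For $r$ linear constraints, ratios $O(\log r)$ and $(1+o(1))\ln r$ are known [10], [11]. The ratios in [12], [13] for general submodular constraints allow the constraints to be violated. Exact feasibility is obtained there for coverage functions whose underlying set cover problems have a small integrality gap. The error of a network is a coverage function of walks, but hitting an arbitrary family of walks is general set cover. To our knowledge, no published algorithm meets the error bound on general graphs with a ratio independent of $n$, even for $r=1$.

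In this paper, we determine the approximability of the switching problem to first order in $r$. The contributions, all for $r$ explicitly listed connected undirected topologies, are as follows:

- We give a randomized polynomial-time algorithm with ratio $(1+\epsilon)\ln r+O(\epsilon^{-12})$ that never violates an error bound (Theorem 1). It allows arbitrary leader costs and agent weights. For bounded $r$, the ratio is a constant.
- We show that $((1+\epsilon)\ln r+O(\epsilon^{-12}))k$ leaders can be found whose worst-case, or average, error is at most that of the best $k$ leaders (Corollary 1).
- We show by a simple reduction that the ratio $(1-\epsilon)\ln r+O(1)$ is NP-hard to achieve (Theorem 2). We also show that the greedy algorithm of [1] may select $r/2+1$ leaders where three suffice (Proposition 1).

The algorithm samples leaders from a fractional solution and then repairs each constraint, as in [12]. It improves the fractional solution whenever a truncated covering inequality is violated, as in [3], [14]. It also uses a known identity for determinantal sampling [15], [16]. The new ingredients are a valid inequality that does not follow from supermodularity (Lemma 5), an exponential decay bound for the cost of repair (Lemma 4), and an adaptive inspection of the sample that yields the leading constant 1 (Lemma 7).

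Section II gives the model and background. Section III develops rounding for one topology, and Section IV proves the main theorem. Section V contains the lower bounds, and Section VI concludes.

TABLE I

NOTATION

| Notation | Definition |
|---|---|
| $n$, $r$ | Number of nodes, number of topologies |
| $c_v$ | Cost of making node $v$ a leader |
| $R_i(S)$ | Weighted error of leader set $S$ in topology $G_i$ |
| $w$, $X(w)$ | Anchoring and its error covariance |
| $y_v(w)$, $g_v(w)$ | Share and benefit of node $v$ |
| $Q(w)$ | $\sum_v y_v(w)g_v(w)$ |
| $x$, $B$ | Fractional leader set and its budget |
| $Z$, $Z'$ | Random leader sets shared by all topologies |

## II. Background and Preliminaries

This section defines the error metric and extends it to nodes that act as partial leaders.

### A. System model

Let $G_1,\dots,G_r$ be connected undirected graphs on a common set $V$ of $n\ge2$ nodes. Each link has a positive noise variance. Let $L_i$ be the Laplacian of $G_i$, with the inverse variances as link weights. For a nonempty leader set $S$, let $L_{i,f}$ be the principal submatrix indexed by $V\setminus S$. Given weights $b_{iu}\ge0$, define
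$$R_i(S)=\sum_{u\notin S}b_{iu}\,(L_{i,f}^{-1})_{uu}.$$
Unit weights give the total error $R(S|G_i)$ of [1]. Node $v$ has cost $c_v>0$. All data are rational.

For a vector $x$ and a set $A$, we write $x(A)=\sum_{v\in A}x_v$ and $c(x)=\sum_vc_vx_v$. Throughout, $\delta\le1/30$ is the reciprocal of an integer.

### B. System dynamics

The static errors also control the system while it switches. Take unit weights, and suppose that the follower errors obey $\dot e=-L_f(t)e+\text{unit white noise}$, where $L_f(t)=L_{i(t),f}$. The matrix $\Sigma=\mathbf E(ee^T)$ satisfies $\dot\Sigma=I-L_f\Sigma-\Sigma L_f$. Expanding $\mathrm{Tr}[(\Sigma-\frac12L_f^{-1})L_f(\Sigma-\frac12L_f^{-1})]\ge0$ gives
$$\mathrm{Tr}\,\Sigma\le\tfrac12R_{i(t)}(S)-\tfrac12\tfrac{d}{dt}\mathrm{Tr}\,\Sigma^2 .$$
Hence, under any switching signal fixed in advance, the long-run average of $\mathrm{Tr}\,\Sigma$ is at most $\frac12\max_iR_i(S)$. A constant signal attains this value.

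### C. Review of supermodular functions

We call a set function $\Phi$ a *potential* if it is nonnegative, nonincreasing, and supermodular. Every potential satisfies
$$\Phi(A)-\Phi(P)\le\Phi(A)-\Phi(A\cup P)\le\sum_{v\in P}\big[\Phi(A)-\Phi(A\cup\{v\})\big].\tag{1}$$
Nonnegative combinations and products of potentials are potentials. So is $(\Phi-a)_+=\max\{\Phi-a,0\}$ for any constant $a$ [1, proof of Lemma 6].

### D. Partial leaders

Fix one topology and omit its index. An *anchoring* is a vector $w\in[0,\infty]^V$ whose leader set $S(w)=\{v:w_v=\infty\}$ is nonempty. A finite $w_v$ is the precision of a direct measurement at $v$, as for the noise-corrupted leaders of [6].

Let $X(w)$ be the inverse of $L+\mathrm{diag}(w)$ restricted to $V\setminus S(w)$, padded with zeros. Let $R(w)=\sum_ub_uX_{uu}(w)$. We identify a set $S$ with the anchoring that is $\infty$ on $S$ and $0$ elsewhere. The anchoring $w\vee A$ sets the entries in $A$ to $\infty$. The anchoring $tw$ multiplies only the finite entries by $t\ge0$.

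By the Sherman–Morrison formula, adding $s\ge-w_v$ to a finite entry $w_v$ changes $X$ to
$$X-\frac{s}{1+sX_{vv}}\,Xe_ve_v^TX.\tag{2}$$
For $v\notin S(w)$, define the *share* and the *benefit* of $v$ by
$$y_v(w)=w_vX_{vv}(w)\in[0,1),\qquad g_v(w)=R(w)-R(w\vee\{v\})=\frac{\sum_ub_uX_{uv}(w)^2}{X_{vv}(w)}.$$
Both are set to zero on $S(w)$. Finally, let
$$Q(w)=\sum_vy_v(w)g_v(w)=\sum_{v\notin S(w)}\sum_uw_vb_uX_{uv}(w)^2.\tag{3}$$

**Lemma 1:** The following hold for every anchoring $w$.

(a) The entries of $X(w)$ are nonnegative and nonincreasing in $w$. As functions of $A$, the quantities $R(w\vee A)$, $Q(w\vee A)$ and $y_v(w\vee A)$ are potentials.

(b) $R(tw)$ is convex in $t\ge0$, and $R(tw)\le R(w)+(1/t-1)Q(w)$ for all $t>0$.

(c) $Q(w)\le R(S(w))-R(w)$, and the right side is zero if $Q(w)=0$.

(d) If $0<t\le1$, then $Q(tw)\le Q(w)/t$ and $y_v(tw)\le y_v(w)$.

**Lemma 2:** Let $S\ne\emptyset$, and let $z\in[0,1/2]^V$ be rational and vanish on $S$. In time polynomial in the input length and $1/\delta$, one can compute an anchoring $w$ with $S(w)=S$ and
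$$(1+2\delta)z_v\le y_v(w)\le(1+3\delta)z_v\quad\text{for all }v.\tag{4}$$

Both lemmas are proved in the appendix.

## III. Rounding – Static Network

In this section, the topology is fixed. We first convert an anchoring into a leader set. We then show that the conversion becomes exponentially cheaper when random leaders are already present.

### A. Case I – No random leaders

The random set below is the root set of a random spanning forest [15], and the identity for $\mathbf EX$ is a form of [16, Theorem 1]. We give a sequential proof, which can be derandomized.

**Lemma 3:** Let $w$ be an anchoring with leader set $S$, and define
$$\xi(P)=R(S\cup P)-R(w)+\sum_{v\in P}g_v(w).$$

(a) For every $P$, we have $\xi(P)\ge R(S\cup P)-R(w\vee P)\ge0$.

(b) There is a random set $P_0$ with $\Pr(v\in P_0)=y_v(w)$, $\mathbf EX(S\cup P_0)=X(w)$, and $\mathbf E\xi(P_0)=Q(w)$.

(c) One can compute in polynomial time a set $P$ with $R(S\cup P)\le R(w)+2Q(w)$ and $c(P)\le2c(y(w))$.

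*Proof:* Part (a) follows from (1) and Lemma 1(a).

For (b), process the nodes outside $S$ in order. Let $X$ be the current covariance when $v$ is reached, and let $p=w_vX_{vv}$. With probability $p$, set $w_v$ to $\infty$ and put $v$ in $P_0$. Otherwise set $w_v$ to $0$. By (2), the new covariance is $X-Y$ or $X+\frac p{1-p}Y$, respectively, where $Y=Xe_ve_v^TX/X_{vv}$. Thus the covariance is a martingale. This gives the first two identities, and they imply the third.

For (c), take $P=\emptyset$ if $Q(w)=0$, using Lemma 1(c). Otherwise $\xi(P_0)/Q(w)+c(P_0)/c(y(w))$ has mean 2. Its conditional mean after each step is given by (b), applied to the current anchoring. Always taking the branch with the smaller conditional mean gives a set $P$ for which the sum is at most 2. Both terms are nonnegative, and $R(S\cup P)\le R(w)+\xi(P)$. ■

### B. Case II – Random leaders are present

**Lemma 4:** Let $w$ be an anchoring with leader set $S$ and shares $y$. Let $t\ge0$, and let $D\subseteq V$ satisfy $y(D)\le\delta$. Suppose that $Z$ contains nodes independently, and contains each $v\notin D$ with probability at least $1-e^{-ty_v}$. Given $Z$, one can compute, in time polynomial in the input length and $t$, a set $P$ that always satisfies
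$$R(S\cup Z\cup P)\le R(w)+Q(w)/\delta,$$
and whose expected cost satisfies
$$\mathbf E\,c(P)\le\frac{12(t+1)}{\delta}\,e^{-(1-5\delta)t}\,c(y).$$

*Proof:* Write $Q=Q(w)$ and $q=e^{-(1-5\delta)t}$. If $Q=0$, take $P=\emptyset$. Otherwise let $P_0$ be as in Lemma 3.

We first show that every potential $\Phi$ with $\Pr(\Phi(P_0)=0)\ge1-4\delta$ satisfies
$$\mathbf E\Phi(Z)\le q\,\Phi(\emptyset).\tag{5}$$
For any $A$, averaging (1) over $P_0$ gives
$$\sum_vy_v[\Phi(A)-\Phi(A\cup\{v\})]\ge\mathbf E[\Phi(A)-\Phi(A\cup P_0)]\ge(1-4\delta)\Phi(A).$$
The nodes of $D$ contribute at most $\delta\Phi(A)$ to the left side. Give each $v\notin D$ an independent exponential clock of rate $y_v$, and let $Z_s$ be the set of nodes whose clocks have rung by time $s$. Then $\frac d{ds}\mathbf E\Phi(Z_s)\le-(1-5\delta)\mathbf E\Phi(Z_s)$. Since $Z$ can be coupled to contain $Z_t$, (5) follows.

Next we construct $P$. Let $J=\lceil2t\rceil$. For $\tau\in\{1,\frac12,\dots,2^{-J}\}$, define
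$$H_\tau(A)=R(\tau w\vee A)+2Q(\tau w\vee A)-R(w),\qquad\Gamma_\tau(A)=c(y(\tau w\vee A)).$$
Let $\tau^*$ be the smallest of these values with $H_\tau(Z)\le Q/\delta$. It exists because $H_1(Z)\le2Q$. Lemma 3(c), applied to $\tau^*w\vee Z$, gives a set $P$ with the required error and $c(P)\le2\Gamma_{\tau^*}(Z)$.

To bound $\tau^*$, note that $H_\tau(\emptyset)\le3Q/\tau$ by Lemma 1(b),(d). By Lemma 1(c), monotonicity, and Lemma 3(a),
$$H_\tau(P_0)\le2R(S\cup P_0)-R(\tau w\vee P_0)-R(w)\le2[R(S\cup P_0)-R(w\vee P_0)]\le2\xi(P_0).$$
By Markov's inequality, the potential $(H_\tau-Q/(2\delta))_+$ therefore vanishes at $P_0$ with probability at least $1-4\delta$. Hence (5) gives
$$\Pr(H_\tau(Z)>Q/\delta)\le6\delta q/\tau\le q/\tau.$$
If $\tau^*=\tau>2^{-J}$, then $H_{\tau/2}(Z)>Q/\delta$, which has probability at most $2q/\tau$. Since $2^{-J}\le q$, we obtain $\mathbf E\tau^*\le(2J+1)q$.

To bound the cost, note that $\Gamma_\tau(\emptyset)\le c(y)$ by Lemma 1(d). Also,
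$$\Gamma_\tau(P_0)\le\tau\sum_{v\notin S}c_vw_vX_{vv}(S\cup P_0),$$
and the right side has mean $\tau c(y)$. So the potential $(\Gamma_\tau-\tau c(y)/\delta)_+$ vanishes at $P_0$ with probability at least $1-\delta$. Applying (5) to each of these $J+1$ potentials gives
$$\mathbf E\Gamma_{\tau^*}(Z)\le\frac{c(y)}\delta\mathbf E\tau^*+(J+1)q\,c(y)\le\frac{3(J+1)}\delta\,q\,c(y).$$
The lemma follows since $J+1\le2(t+1)$. ■

## IV. Problem Formulation – Switching Network

In this section, the leader selection problem is stated for switching topologies, and the approximation algorithm is presented and analyzed.

### A. Choosing nodes to achieve error bounds

Partition $\{1,\dots,r\}$ into groups, and give each group $I$ a bound $\alpha_I\ge0$. The problem is
$$\begin{array}{ll}\text{minimize}&c(S),\quad\emptyset\ne S\subseteq V\\ \text{s.t.}&\sum_{i\in I}R_i(S)\le\alpha_I\quad\text{for every group }I.\end{array}\tag{6}$$
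Singleton groups give the worst-case problem (23) of [1]. A single group gives the average error, or the expected error over $r$ listed scenarios. The set $V$ is always feasible. Let $\mathrm{OPT}$ denote the optimal cost.

**Theorem 1:** There are an absolute constant $C$ and a randomized algorithm with the following property. Given an instance of (6) with $r$ connected undirected topologies and $\epsilon\in(0,1]$, it runs in time polynomial in the input length and $1/\epsilon$. It always returns a feasible set $S$, and with probability at least $1-2^{-n}$,
$$c(S)\le\big((1+\epsilon)\ln r+C\epsilon^{-12}\big)\,\mathrm{OPT}.$$

For $r\ge3$, taking $\epsilon$ of order $(\ln r)^{-1/13}$ gives the ratio $\ln r+O((\ln r)^{12/13})$.

The proof occupies Sections IV-B to IV-D. It uses the parameters
$$\delta=\frac1{\lceil30/\epsilon\rceil},\quad\eta=\frac{\delta^5}{16},\quad\zeta=\frac{\delta\eta}2,\quad N=\frac1{\eta\zeta},\quad\theta=\left\lceil\frac{\ln r+(N+7)\ln(1/\delta)}{1-9\delta}\right\rceil.$$
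Let $v_0$ be a cheapest node. For a budget $B\ge c_{v_0}$, the algorithm maintains a point $x$ in
$$\mathcal X=\{x\in[0,2]^V:\ c(x)\le B,\ \ x_v=0\text{ whenever }c_v>B\}.$$
A *cut* is a vector $a\in[0,1]^V$ with $a(T)\ge1$ for every feasible set $T$. It is *violated* if $a^Tx<1$. We will either round $x$ or find a violated cut. The nodes in
$$S_0=\{v_0\}\cup\{v:x_v>\delta/2\}$$
are always made leaders, at cost $c(S_0)\le(1+2/\delta)B$.

### B. A family of cuts

Fix $x\in\mathcal X$ and a group $I$ with bound $\alpha$. Let $S\supseteq S_0$ be a set of leaders. Let $M\subseteq V\setminus S$ be a set of discarded nodes with $\kappa=x(M)<1-\delta$. Put $z_v=x_v/(1-\kappa)$ for $v\notin S\cup M$, and $z_v=0$ otherwise. Then $z_v\le1/2$.

To *calibrate* $(S,M)$ means to compute, for each $i\in I$, an anchoring $w^i$ of $G_i$ with leader set $S$ that satisfies (4). After calibration, define
$$\bar R(A)=\sum_{i\in I}R_i(w^i\vee A),\qquad\bar Q(A)=\sum_{i\in I}Q_i(w^i\vee A),\qquad\bar g_v(A)=\bar R(A)-\bar R(A\cup\{v\}).$$
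Write $\bar Q=\bar Q(\emptyset)$. Call $A$ *safe* if
$$\bar R(A)+\bar Q(A)/\delta\le\alpha.$$
Supersets of safe sets are safe. When $\bar Q>0$, define
$$f(A)=\frac{\delta}{2\bar Q}\big(\bar R(\emptyset)-\bar R(A)\big),\qquad f(v|A)=f(A\cup\{v\})-f(A).$$
The function $f$ is nondecreasing and submodular.

The next lemma says that a bounded amount of progress reaches safety, and that $x$ supplies progress at a rate bounded below. Neither bound depends on the network.

**Lemma 5:** Given an unsafe set $A$, one can in polynomial time either find a violated cut or verify that $\bar Q>0$ and
$$f(A)<1,\qquad\sum_{v\notin S\cup M}x_vf(v|A)\ge2\eta.\tag{7}$$

*Proof:* Let $T$ be feasible. For $i\in I$, the function $h(t)=R_i(tw^i\vee T)$ is convex, so
$$R_i(T)\ge h(0)\ge h(1)+\delta\,[h(1)-h(1+1/\delta)].$$
By Lemma 1(a),(b),
$$h(1+1/\delta)\le R_i((1+1/\delta)w^i)\le R_i(w^i)-\frac{Q_i(w^i)}{1+\delta}.$$
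Summing over $i\in I$ gives
$$\alpha\ge\bar R(T)+\delta\Big[\bar R(T)-\bar R(\emptyset)+\frac{\bar Q}{1+\delta}\Big].$$
Bound the first $\bar R(T)$ by (1) at $A$, and the second by (1) at $\emptyset$. This yields
$$\sum_{v\in T}\big[\bar g_v(A)+\delta\bar g_v(\emptyset)\big]\ge\Delta_A:=\bar R(A)-\alpha+\frac{\delta\bar Q}{1+\delta}.\tag{8}$$

If $\Delta_A>0$, then $a_v=\min\{1,[\bar g_v(A)+\delta\bar g_v(\emptyset)]/\Delta_A\}$ is therefore a cut. We test this cut, and the corresponding cut for $\emptyset$ if $\Delta_\emptyset>0$. Suppose that no tested cut is violated.

The vector $a$ vanishes on $S$, and $M$ contributes at most $\kappa$ to $a^Tx$. Hence $a^Tz\ge1$, and so
$$\sum_vz_v[\bar g_v(A)+\delta\bar g_v(\emptyset)]\ge\Delta_A.$$
This inequality also holds, trivially, when $\Delta_A\le0$. Let $\rho(A)=\sum_vz_v\bar g_v(A)$. By (4), $\rho(\emptyset)\le\bar Q/(1+2\delta)$. Consequently,
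$$\rho(A)\ge\bar R(A)-\alpha+\frac{\delta\bar Q}{1+\delta}-\frac{\delta\bar Q}{1+2\delta}\ge\bar R(A)-\alpha+\frac{\delta^2\bar Q}2.\tag{9}$$

The same inequality for $\emptyset$ gives $\bar R(\emptyset)\le\alpha+\bar Q$. Since $A$ is unsafe,
$$\bar R(A)>\alpha-\bar Q(A)/\delta\ge\alpha-\bar Q/\delta.\tag{10}$$
Thus $0\le\bar R(\emptyset)-\bar R(A)<2\bar Q/\delta$, which proves $\bar Q>0$ and $f(A)<1$.

Finally, $y_v(w^i\vee A)\le y_v(w^i)\le(1+3\delta)z_v$, so $\bar Q(A)\le(1+3\delta)\rho(A)$. Substituting the first inequality of (10) into (9) gives $\frac{1+4\delta}{\delta}\rho(A)\ge\delta^2\bar Q/2$. Hence $\rho(A)\ge\delta^3\bar Q/4$. The sum in (7) equals $(1-\kappa)\delta\rho(A)/(2\bar Q)$, which is at least $\delta^5/8=2\eta$. ■

From now on, whenever a procedure finds that a set is unsafe, it runs the test of Lemma 5. If the test finds a violated cut, the procedure *aborts* and reports that cut. Our first procedure is deterministic and serves as a fallback.

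**Lemma 6:** There is a polynomial-time procedure FALLBACK that either aborts or returns a set $P$ with $\sum_{i\in I}R_i(S_0\cup P)\le\alpha$ and $c(P)\le|I|B/\eta$.

*Proof:* Calibrate $(S_0,\emptyset)$ and start with $A=\emptyset$. While $A$ is unsafe, add the node with $x_v>0$ that maximizes $f(v|A)/c_v$. By (7) and $c(x)\le B$, this ratio is at least $2\eta/B$. Since $f(A)<1$ before the last step, and the last node costs at most $B$, the final set has $c(A)\le B/(2\eta)+B$.

For each $i\in I$, apply Lemma 3(c) to $w^i\vee A$. This gives a set $P_i$ of cost at most $2(1+3\delta)B\le3B$. Let $P=A\cup\bigcup_iP_i$. The total error is at most $\bar R(A)+2\bar Q(A)\le\alpha$. The cost is at most $B/(2\eta)+B+3|I|B\le|I|B/\eta$. ■

### C. Repair algorithm

Draw two independent random sets $Z$ and $Z'$. They contain each node $v$ independently, with probabilities $1-e^{-\theta x_v}$ and $1-e^{-\delta\theta x_v}$, respectively. All groups share these sets. We want to complete $S_0\cup Z\cup Z'$ at expected cost $B/r$ per topology.

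An example shows what the completion must do. Suppose that a constraint requires either one node $u$ or all of many other nodes, and that $x=1/2$ everywhere. The sample misses $u$ with probability $e^{-\theta/2}$, which is far more than $1/r$. In that event, however, only an $e^{-\theta/2}$ fraction of the other nodes is missing on average. The repair must gain both factors.

To do this, the algorithm in Figure 1 *inspects* nodes one at a time, in order of decreasing benefit, to see whether they belong to $Z$. It discards those that do not and renormalizes $x$.

```
REPAIR
Input: group I, point x, samples Z and Z'
Output: set P of additional leaders (or a violated cut)
Initialization: S ← S_0, M ← ∅
while x(M) < 1 − δ                               // one round
    calibrate (S, M);  A ← ∅;  D ← ∅
    repeat
        U ← V \ (S ∪ M ∪ A ∪ D)                  // uninspected nodes
        if A is safe, or f(v|A) ≤ ζ for all v in U
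            return FINISH
        v ← arg max over U of f(v|A)
        if v ∈ Z then A ← A ∪ {v}                // a hit
        else D ← D ∪ {v}                         // a miss
    until v ∉ Z and (f(v|A) ≥ 1 or x(D) > η)
    S ← S ∪ A;  M ← M ∪ D
end
return FALLBACK

FINISH
    A' ← A ∪ (Z' ∩ U)
    if A' is unsafe, return FALLBACK
    t ← θ(1 − x(M))/(1 + 3δ)
    for each i in I, obtain P_i from Lemma 4 with anchoring
        w^i ∨ A', parameter t, set D, and sample Z ∩ U
    return the union of the sets P_i
```

Fig. 1. Algorithm for completing the shared sample for one group.

**Lemma 7:** REPAIR runs in polynomial time. Unless it aborts, it returns a set $P$ with $\sum_{i\in I}R_i(S_0\cup Z\cup Z'\cup P)\le\alpha$. Counting $c(P)$ as zero on an abort, $\mathbf E\,c(P)\le|I|B/r$.

*Proof:* No node is inspected twice, and each completed round inspects at least one node. This bounds the running time. If FALLBACK is called, feasibility follows from Lemma 6. Otherwise $S\cup A'\subseteq S_0\cup Z\cup Z'$, and Lemma 4 bounds the total error by $\bar R(A')+\bar Q(A')/\delta\le\alpha$. The cost is bounded in four steps.

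*Step 1: There are at most $N$ hits.* Before each inspection, $f(A)<1$, and each hit raises $f(A)$ by more than $\zeta$. So a round contains at most $1/\zeta$ hits.

Suppose that a round ends at a miss $v$ with $f(v|A)\ge1$. By submodularity and the selection rule, the first node $v_1$ of that round has $f(v_1|\emptyset)\ge1$. If $v_1$ had been a hit, then by Lemma 5 the procedure would have finished or aborted at once. Thus $v_1$ was a miss, it ended the round, and the round had no hits.

Every completed round that contains a hit therefore raises $x(M)$ by more than $\eta$. Rounds start only when $x(M)<1$, so at most $1/\eta$ rounds contain hits. This gives at most $1/(\eta\zeta)=N$ hits.

*Step 2: Discarding mass is exponentially unlikely.* Consider the product that gains a factor $\delta$ at each hit and a factor $e^{(1-\delta)\theta x_v}$ at each miss $v$. Given the earlier inspections, the next factor has mean
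$$e^{-\delta\theta x_v}+\delta(1-e^{-\theta x_v})\le1,$$
by concavity of $1-e^{-s}$. So the product is a supermartingale. Let $\kappa$ be the value of $x(M)$ when the inspections stop. By Step 1,
$$\mathbf E\,e^{(1-\delta)\theta\kappa}\le\delta^{-N}.\tag{11}$$
In particular, the while loop reaches $x(M)\ge1-\delta$ with probability at most $\delta^{-N}e^{-(1-\delta)^2\theta}$.

*Step 3: FINISH rarely calls FALLBACK.* Condition on the inspections made before FINISH is called. If $A$ is safe, then so is $A'$. Otherwise $f(v|A)\le\zeta$ for all $v\in U$.

The current round has not ended, so $x(D)\le\eta$ and $f(v|A)<1$ for all $v\in D$. If $A'$ is unsafe and its test does not abort, then (7) gives
$$f(A')<1\quad\text{and}\quad\sum_{v\in U}x_vf(v|A')\ge\eta.\tag{12}$$
For $Y\supseteq A$, define $\Psi(Y)=e^{-f(Y)/\zeta}$ if $\sum_{v\in U}x_vf(v|Y)\ge\eta$, and $\Psi(Y)=0$ otherwise. By submodularity, $\Psi$ vanishes on every superset of a set where it vanishes. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
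$$\sum_{v\in U}x_v[\Psi(Y)-\Psi(Y\cup\{v\})]\ge\frac{\eta}{2\zeta}\Psi(Y)=\frac{\Psi(Y)}\delta.$$
The set $Z'\cap U$ is generated by running exponential clocks of rates $x_v$ for time $\delta\theta$. As in the proof of (5), $\mathbf E\Psi(A')\le e^{-\theta}$. Event (12) implies $\Psi(A')\ge e^{-1/\zeta}$, so it has probability at most $e^{1/\zeta-\theta}\le\delta^{-N}e^{-\theta}$.

*Step 4: The sets $P_i$ are cheap.* Condition on the inspections and on $Z'$, and suppose that $A'$ is safe. The nodes of $U$ have not been inspected, so $Z\cap U$ retains its product distribution.

Let $y=y(w^i\vee A')$. It vanishes outside $U\cup D$, and $y_v\le(1+3\delta)x_v/(1-\kappa)$ with $1-\kappa>\delta$. Hence $ty_v\le\theta x_v$ on $U$, $y(D)\le2\eta/\delta\le\delta$, and $c(y)\le2B/\delta$. The hypotheses of Lemma 4 are thus satisfied. With $\theta'=(1-8\delta)\theta$, the conditional mean of $c(P_i)$ is at most
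$$24(\theta+1)\delta^{-2}B\,e^{-\theta'(1-\kappa)}.$$
By (11), $\mathbf E\,e^{-\theta'(1-\kappa)}\le\delta^{-N}e^{-\theta'}$.

By Steps 2 and 3, FALLBACK is called with probability at most $2\delta^{-N}e^{-\theta'}$. Adding the two contributions, and using $\theta+1\le e^{\delta\theta}/\delta$, we obtain
$$\mathbf E\,c(P)\le|I|B\,\delta^{-N}e^{-\theta'}\Big(\frac{24(\theta+1)}{\delta^2}+\frac2\eta\Big)\le|I|B\,\delta^{-N-7}e^{-(1-9\delta)\theta}\le\frac{|I|B}r.$$
■

### D. Optimization algorithm

A *trial* at $x$ draws fresh samples $Z$ and $Z'$ and runs REPAIR for every group. If no call aborts, the trial outputs the union of $S_0$, $Z$, $Z'$ and all the returned sets. This set is feasible by Lemma 7.

If some call reports a violated cut $a$, the trial takes a step of the relaxation method [17]. It rounds each entry of $a$ down to a multiple of $\delta/(4n)$, obtaining $\tilde a$. It then replaces $x$ by the Euclidean projection of $x+\frac\delta{2n}\tilde a$ onto $\mathcal X$.

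The algorithm tries every budget $B=(1+\delta)^jc_{v_0}$, $j\ge1$, up to $(1+\delta)^2c(V)$. For each budget, it starts from $x=0$ and runs $64n^2/\delta^3$ trials. It returns the cheapest set found, or $V$ if none is found.

*Proof of Theorem 1:* Let $T$ be optimal, and consider a budget with $(1+\delta)\mathrm{OPT}\le B\le(1+\delta)^2\mathrm{OPT}$. Then $x^*=(1+\delta)\mathbf 1_T$ lies in $\mathcal X$.

A violated cut has $a^T(x^*-x)>\delta$, and hence $\tilde a^T(x^*-x)\ge\delta/2$. Projection does not increase the distance to $x^*$. So each update lowers $\|x-x^*\|^2$ by at least
$$\frac{\delta^2}{2n}-\frac{\delta^2}{4n}=\frac{\delta^2}{4n}.$$
Initially this quantity is at most $2n$. Therefore at most $8n^2/\delta^2$ trials abort.

Count the cost of an aborted trial as zero. For any current $x$, Lemma 7 shows that the expected cost of the next trial is at most
$$c(S_0)+\theta B+\delta\theta B+\sum_I\frac{|I|B}{r}\le\Lambda B,\qquad\Lambda=(1+\delta)\theta+\frac2\delta+2.$$
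By Markov's inequality, with conditional probability at least $\delta/2$, the trial either aborts or outputs a set of cost at most $(1+\delta)\Lambda B$. By the Chernoff bound, at least $16n^2/\delta^2$ trials do so, except with probability at most $e^{-4n^2/\delta^2}$. These trials cannot all abort. The cost returned, divided by $\mathrm{OPT}$, is then at most
$$(1+\delta)^3\Lambda=\frac{(1+\delta)^4}{1-9\delta}\ln r+O\big(\delta^{-11}\ln(1/\delta)\big)\le(1+\epsilon)\ln r+C\epsilon^{-12}.$$

The numbers of budgets and trials are polynomial, so it remains to bound the bit lengths. Scale the costs to integers. The projection subtracts a multiple of $c$ and clips each coordinate to its allowed interval. Apart from fixed denominators coming from $B$, $\delta$ and $n$, it multiplies the common denominator of $x$ by an integer no larger than $\sum_vc_v^2$. Hence all numbers have polynomial length. Finally, computing the sampling probabilities to polynomially many bits changes the failure probability by at most $2^{-n-1}$. ■

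### E. Comparison with a fixed number of leaders

**Corollary 1:** Let the error of $S$ be either $\max_iR_i(S)$ or $\frac1r\sum_iR_i(S)$, for $r$ connected undirected topologies. Given $k\ge1$ and $\epsilon\in(0,1]$, a randomized polynomial-time algorithm finds, with high probability, at most $((1+\epsilon)\ln r+C\epsilon^{-12})k$ leaders whose error is no larger than the least error $\alpha^*$ of $k$ leaders.

*Proof:* Use unit costs and bisect on the error bound, between $0$ and the error of some single leader. Accept a bound if the algorithm of Theorem 1, repeated to reduce its failure probability, returns a set of the stated size. With high probability, every rejected bound is below $\alpha^*$. Errors of leader sets are rationals of polynomial length. After polynomially many steps, the interval is therefore shorter than the gap between any two distinct errors. The set found at its upper end then has error at most $\alpha^*$. ■

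## V. Lower Bounds

In this section, we show that the leading term of Theorem 1 is optimal and that greedy selection does not attain it. Both results use unit costs and unit weights.

### A. Hardness of approximation

We use the theorem of [18] that, for every fixed $\epsilon>0$, it is NP-hard to approximate set cover on a universe of $r$ elements within $(1-\epsilon)\ln r$. As in the hitting set reduction of [9], each element gets its own constraint.

**Theorem 2:** Fix $\epsilon\in(0,1)$ and $C'>0$. It is NP-hard to approximate (6) within $(1-\epsilon)\ln r+C'$. This holds for singleton groups with a common bound, and also for a single group. Hence no randomized polynomial-time algorithm achieves this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof:* Given a set cover instance, create one node per set and one further node $o$. For element $i$, let $V_i$ consist of the sets that contain $i$. The topology $G_i$ is formed by a star on $V_i$ and a star on $V\setminus V_i$, both with unit variances. Their centers are joined by a link of variance $K_i=2nr+1$.

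If $S$ meets both stars, then $R_i(S)\le2n$. If $S$ misses one of them, then $R_i(S)\ge K_i$. Impose the bound $2n$ on each topology, or $2nr$ on their sum. Every cover together with $o$ is then feasible, and removing $o$ from any feasible set leaves a cover.

Let $k^*$ be the size of a smallest cover. An algorithm with the stated ratio yields a cover of size at most $((1-\epsilon)\ln r+C')(k^*+1)$. When $k^*\ge4/\epsilon$ and $r$ exceeds a suitable constant, this is at most $(1-\epsilon/2)k^*\ln r$. In the remaining cases $k^*$ is bounded, and exhaustive search finds an optimal cover. ■

### B. Comparison with greedy selection

The algorithm of [1] for switching topologies repeatedly adds the node that gives the smallest value of $F(S)=\frac1r\sum_i\max\{R_i(S),\alpha\}$.

**Proposition 1:** For every even $r\ge4$, there is an instance on which this algorithm selects $r/2+1$ leaders although three suffice.

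*Proof:* Let $h=r/2$. Apply the preceding construction to the universe $\{1,2\}\times\{1,\dots,h\}$, with the two rows and the $h$ columns as the sets. Thus $n=h+3$. Take $\alpha=2n$, and let $K_i=4^jK$ for the elements $i$ of column $j$. The two rows together with $o$ are feasible.

As $K\to\infty$, we have $\max\{R_i(S),\alpha\}=m_iK_i+O(1)$. Here $m_i$ is the size of the star of $G_i$ that contains no leader, or zero if there is no such star. Since $|V_i|=2<n-2$, the first node selected is $o$.

Suppose that $o$ and the columns $j+1,\dots,h$ have been selected. Column $j$ lowers $rF$ by $4\cdot4^jK+O(1)$. Every other node lowers it by at most $\frac83\cdot4^jK+O(1)$. For large $K$, the algorithm therefore selects all $h$ columns. ■

## VI. Conclusion

For $r$ listed connected undirected topologies, the best ratio achievable in randomized polynomial time for minimum-cost leader selection is $(1+o(1))\ln r$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The dependence on network size and link variances in earlier guarantees can be removed without relaxing the error bounds. The structure used beyond supermodularity is that partial leaders can be rounded without changing the expected covariance, and that the error is convex in their precision.

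The additive constant in Theorem 1 is very large, and we make no claim about practical performance. The theorem does not cover directed networks or independent link failures, whose exponentially many topologies cannot be listed and may be disconnected. It remains open whether a deterministic algorithm attains the same leading term, and whether the lower-order term can be reduced to $O(\ln\ln r)$.

## Appendix

This appendix proves Lemmas 1 and 2. For $w$ without positive finite entries, the entrywise supermodularity used in Lemma 1(a) appears in [7].

*Proof of Lemma 1:* Expand $X(w)$ in a Neumann series about the diagonal. The series converges because the graph is connected and $S(w)\ne\emptyset$. It expresses $X_{uv}(w)$ as a sum over the walks from $u$ to $v$ that avoid $S(w)$. Each walk contributes the product of its link weights, divided by the product of $L_{jj}+w_j$ over its visits to nodes $j$. This proves nonnegativity and monotonicity.

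The entry $X_{uv}(w\vee A)$ retains exactly the walks that avoid $A$. The indicator that a fixed walk avoids $A$ is a potential, so $X_{uv}(w\vee A)$ is a potential. Part (a) now follows from the definitions and (3).

For the other parts, let $L_f\succ0$ and $W\succeq0$ be the restrictions of $L$ and $\mathrm{diag}(w)$ to $V\setminus S(w)$. Diagonalizing $L_f^{-1/2}WL_f^{-1/2}$ gives vectors $p_j$ and numbers $\mu_j\ge0$ with
$$X(tw)=\sum_j\frac{p_jp_j^T}{1+t\mu_j}.$$
By (3), $Q(tw)=-t\frac d{dt}R(tw)$. Hence, for some $\beta_j\ge0$,
$$R(tw)=\sum_j\frac{\beta_j}{1+t\mu_j},\qquad Q(tw)=\sum_j\frac{\beta_jt\mu_j}{(1+t\mu_j)^2}.$$
Convexity is immediate. The difference $(1+t\mu)-t(1+\mu)$ equals $1-t$, so for all $t>0$,
$$\frac1{1+t\mu}-\frac1{1+\mu}=\frac{(1-t)\mu}{(1+t\mu)(1+\mu)}\le\frac{1-t}t\cdot\frac{\mu}{(1+\mu)^2}.$$
This proves (b). Part (c) follows from $R(S(w))-R(w)=\sum_j\beta_j\mu_j/(1+\mu_j)$. Part (d) follows term by term from $1+t\mu\ge t(1+\mu)$, which holds for $t\le1$. ■

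*Proof of Lemma 2:* Start with $w_v=z_v/X_{vv}(S)$ for $v\notin S$. By monotonicity, $y_v(w)\le z_v$.

While some $v$ has $y_v(w)<(1+2\delta)z_v$, multiply $w_v$ by $(1+3\delta)/(1+2\delta)$. This raises $y_v$ by at most the same factor and raises no other share. So the upper bounds in (4) are preserved.

Since $X_{vv}(w)\ge1/(L_{vv}+w_v)$ and $(1+2\delta)z_v\le2/3$, the entry $w_v$ is raised only when $0<w_v<2L_{vv}$. Its starting value has polynomial bit length. The process therefore stops after polynomially many steps, and (4) then holds. ■
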